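# A Short Proof of Admissibility and Dioid Formulas for Hierarchical Clustering of Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main result of Carlsson, Mémoli, Ribeiro, and Segarra on clustering asymmetric networks: the reciprocal, nonreciprocal, grafting, convex combination, and semi-reciprocal methods satisfy the axioms of value and transformation and can be computed with min-max matrix powers. Both kinds of grafting turn out to be entrywise means of two ultrametrics. They are therefore covered by the same argument as convex combinations, and one lemma gives the axiom of transformation for every family. The matrix formulas follow by counting the nodes in a growing set, with no appeal to dioid theory. The extremal property of reciprocal and nonreciprocal clustering is also proved directly from the axioms.

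## I. Introduction

The axiomatic study of clustering asks which methods are compatible with a few basic requirements. For finite metric spaces, three such requirements single out single linkage [2]. For asymmetric networks, the axioms of value and transformation leave a range of *admissible* methods, with nonreciprocal clustering at one end and reciprocal clustering at the other [3], [4].

Carlsson, Mémoli, Ribeiro, and Segarra explore this range in [1]. Their Theorem 2 computes the two extremes by matrix powers in the min-max dioid algebra. Their Proposition 5 extends the computation to semi-reciprocal clustering, and their Propositions 1–4 and 6 establish admissibility of the intermediate methods. We take these statements together as the main result of [1] and prove all of them; they are collected in Theorem 2 below. No outside result is used.

The simplification has three parts. First, [1] treats admissibility one family at a time, and for grafting it splits both the triangle inequality and the axiom of transformation into cases. We observe that both grafting methods have the form $\max(u^{\rm NR},g(u^{\rm R}))$ with $g$ nondecreasing, which removes those arguments. Second, [1] derives its formulas through quasi-inverses and three results quoted from [5]. We read them off the definition of the product. Third, the proof of the extremal bounds in [4] first develops two auxiliary properties, an extended axiom of value and a property of influence. We need neither.

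Several ingredients are known. The subdominant property of minimum chain costs is classical; see [2], [7]. Mémoli and Pinto [8] build clustering methods by composing functors on directed graphs, and this is the closest precedent for Lemma 1. Their construction applies the same graph operation at every resolution, whereas grafting and convex combinations depend on numerical values. Collapsing a network onto two nodes is used in [9] and [8] to characterize directed single linkage and transitive closure. The rotation in Proposition 3 is a shortened form of the one in [1, Claim 1].

For the two formulas of [1, Theorem 2] taken alone, a brief proof is already folklore: expand the power over chains, delete cycles, and pad with repeated nodes. The argument below avoids modifying chains, but it combines two standard tools, level sets of fuzzy relations [6] and breadth-first search. We claim no new idea for that step and at most a small gain over the folklore proof. The substantial gain is in the proof of the result as a whole.

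Section II fixes notation and proves the extremal bounds. Section III establishes admissibility, Section IV derives the formulas, and Section V concludes.

## II. Preliminaries

A *dissimilarity* on a finite nonempty set $X$ is a function $B:X\times X\to\mathbb R_+$ that vanishes exactly on the diagonal. A *network* is a pair $(X,A_X)$ where $A_X$ is a dissimilarity. We drop the subscript when convenient and regard functions on $X\times X$ as matrices. Inequalities, maxima, and scalar functions act entrywise.

Call $v:X\times X\to\mathbb R_+$ *transitive* if it obeys the strong triangle inequality
$$v(x,y)\le\max\big(v(x,z),v(z,y)\big)\qquad\text{for all }x,y,z.$$
Transposes and maxima of transitive functions are transitive. An *ultrametric* is a symmetric transitive dissimilarity.

A *chain* from $x$ to $y$ with $l\ge1$ links is a sequence $[x=x_0,\dots,x_l=y]$, with repetitions allowed. Its *$B$-cost* is $\max_i B(x_i,x_{i+1})$. Let $B^*(x,y)$ be the least cost of a chain from $x$ to $y$, and let $B^{[k]}(x,y)$ be the least cost using at most $k\ge 1$ links. Both are dissimilarities. We use three elementary facts.

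**(F1)** *$B^*$ is the largest transitive function bounded above by $B$.* One-link chains give $B^*\le B$, and concatenation gives transitivity. If $v\le B$ is transitive, then $v(x,y)\le\max_i v(x_i,x_{i+1})\le\max_i B(x_i,x_{i+1})$ along every chain, so $v\le B^*$.

**(F2)** *$(B^T)^*=(B^*)^T$ and $(B^T)^{[k]}=(B^{[k]})^T$,* by reversing chains. In particular, $B^*$ is an ultrametric when $B$ is symmetric.

**(F3)** *On a two-node set $\{p,q\}$ we have $B^*=B^{[k]}=B$,* since a chain from one node to the other must use the direct link.

A *hierarchical clustering method* assigns an ultrametric $u_X$ on $X$ to every network $(X,A_X)$. It is *admissible* if it satisfies the following axioms.

*(A1) Axiom of Value.* If $X=\{p,q\}$, then $u_X(p,q)=\max\big(A_X(p,q),A_X(q,p)\big)$.

*(A2) Axiom of Transformation.* Let $\phi:X\to Y$ be *dissimilarity reducing*, meaning that $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$. Then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'$.

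*Reciprocal* and *nonreciprocal* clustering are defined by
$$u^{\rm R}:=\big(\max(A,A^T)\big)^*,\qquad u^{\rm NR}:=\max\big(A^*,(A^*)^T\big).\tag{1}$$
Both are ultrametrics by (F1) and (F2). The following bounds, quoted without proof in [1], come from one map out of a two-node network and one map onto a two-node network.

**Theorem 1** ([3]). *The output $u$ of any admissible method satisfies $u^{\rm NR}\le u\le u^{\rm R}$. The two bounds coincide when $A$ is symmetric.*

**Proof.** Fix $x\ne y$. The inclusion of the subnetwork on $\{x,y\}$ is dissimilarity reducing, so the axioms give $u(x,y)\le\max(A(x,y),A(y,x))$. Hence $u\le u^{\rm R}$ by (F1).

For the lower bound, put $\delta=A^*(x,y)>0$ and $S=\{z: A^*(z,y)<\delta\}$. Then $y\in S$ and $x\notin S$. For $z\notin S$ and $w\in S$,
$$\delta\le A^*(z,y)\le\max\big(A(z,w),A^*(w,y)\big),$$
which forces $A(z,w)\ge\delta$. Let $\epsilon$ be the least positive entry of $A$, and give $\{p,q\}$ dissimilarity $\delta$ from $p$ to $q$ and $\epsilon$ from $q$ to $p$. The map sending $X\setminus S$ to $p$ and $S$ to $q$ is dissimilarity reducing, so the axioms give $u(x,y)\ge\delta$. Thus $u\ge A^*$, and symmetry of $u$ yields $u\ge u^{\rm NR}$.

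If $A$ is symmetric, both bounds equal $A^*$. ∎

## III. Intermediate Clustering Methods

All the methods of [1] are assembled from a few operations, so it suffices to check (A2) for those operations. A *rule* $F$ assigns a dissimilarity $F_X$ on $X$ to every network $(X,A_X)$. Axiom (A2) makes sense for rules, and the rule $F_X=A_X$ satisfies it by definition.

A *mean* is a function $f:\mathbb R_+^2\to\mathbb R_+$ that is nondecreasing in each variable and has $f(s,s)=s$. The maximum is an example. Every mean lies between the minimum and the maximum, so it takes two dissimilarities to a dissimilarity.

**Lemma 1.** *If the rules $F$ and $G$ satisfy (A2), then so do $F^T$, $F^{[k]}$, $F^*$, and $f(F,G)$ for every mean $f$.*

**Proof.** For $F^T$, exchange $x$ and $x'$. For $f(F,G)$, use monotonicity of $f$. For $F^{[k]}$ and $F^*$, note that a dissimilarity reducing map sends each chain to a chain with the same number of links, whose $F_Y$-cost is at most the $F_X$-cost of the original. ∎

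In particular, both methods in (1) satisfy (A2). They satisfy (A1) by (F3), so they are admissible, and $u^{\rm NR}\le u^{\rm R}$ by Theorem 1.

### A. Convex combinations

Given admissible methods with outputs $u^1,u^2$ and a weight $\theta\in[0,1]$, their convex combination is
$$u^{12}(\theta):=\big(\theta u^1+(1-\theta)u^2\big)^*.\tag{2}$$
Its admissibility is the case $f(a,b)=\theta a+(1-\theta)b$ of the next statement.

**Proposition 1.** *If $u^1,u^2$ are the outputs of admissible methods and $f$ is a mean, then $f(u^1,u^2)^*$ is an ultrametric and defines an admissible method.*

**Proof.** It is an ultrametric by (F2), and Lemma 1 gives (A2). On two nodes $u^1=u^2=\max(A,A^T)$, so $f(s,s)=s$ and (F3) give (A1). ∎

### B. Grafting

For $\beta>0$, the two grafting methods of [1] are defined entrywise by
$$u^{\rm R/NR}:=\begin{cases}u^{\rm NR}&\text{if }u^{\rm R}\le\beta,\\ u^{\rm R}&\text{if }u^{\rm R}>\beta,\end{cases}\qquad 
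u^{\rm R/R_{\max}}:=\begin{cases}u^{\rm R}&\text{if }u^{\rm R}\le\beta,\\ \max(\beta,u^{\rm NR})&\text{if }u^{\rm R}>\beta.\end{cases}$$
Since $u^{\rm NR}\le u^{\rm R}$, both have the form
$$\max\big(u^{\rm NR},g(u^{\rm R})\big),\tag{3}$$
with $g(s)=s\,\mathbf 1\{s>\beta\}$ for the first and $g(s)=\min(s,\beta)$ for the second.

**Proposition 2.** *For every nondecreasing $g$ with $0\le g(s)\le s$, expression (3) is an ultrametric and defines an admissible method.*

**Proof.** A nondecreasing function commutes with the maximum of two numbers. Hence $g(u^{\rm R})$ is transitive, and so is (3). By (F1), applying $*$ leaves (3) unchanged. Now use Proposition 1 with the mean $f(a,b)=\max(a,g(b))$. ∎

### C. Semi-reciprocal methods

For integers $t,t'\ge1$, put
$$u^{t,t'}:=\Big(\max\big(A^{[t]},(A^{[t']})^T\big)\Big)^*.\tag{4}$$
Semi-reciprocal clustering with parameter $t\ge2$ is the special case $u^{{\rm SR}(t)}:=u^{t-1,t-1}$. In [1], the general $u^{t,t'}$ is defined by formula (7) below, which Theorem 2 shows to agree with (4).

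**Proposition 3.** *For all $t,t'\ge1$, the function $u^{t,t'}$ is an ultrametric and defines an admissible method.*

**Proof.** Write (4) as $B^*$. It is a transitive dissimilarity, (F3) gives (A1), and Lemma 1 gives (A2). Only symmetry remains, and for $t=t'$ this is (F2).

In general, fix $x,y$ and put $\delta=B(x,y)$. There is a chain from $x$ to $y$ with $t$ links and a chain back with $t'$ links, both of $A$-cost at most $\delta$; repeat nodes if necessary to reach these lengths. Going around the resulting loop indefinitely gives a sequence $z_0,z_1,\dots$ of period $m=t+t'$, with $z_0=x$ and $z_t=y$.

From $z_i$, the next $t$ links lead to $z_{i+t}$, and $t'$ more lead back to $z_i$. So $B(z_i,z_{i+t})\le\delta$ for every $i$, and the chain $[y=z_t,z_{2t},\dots,z_{mt}=x]$ shows that $B^*(y,x)\le\delta$. Thus $(B^*)^T\le B$. By (F1), $(B^*)^T\le B^*$, and transposing gives equality. ∎

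## IV. Algorithms

The min-max dioid product is
$$(B\otimes C)(x,y):=\min_{z\in X}\max\big(B(x,z),C(z,y)\big).\tag{5}$$
Let $B^0$ have zeros on the diagonal and $+\infty$ elsewhere, and put $B^{k+1}:=B\otimes B^k$, so that $B^1=B$. We can now state the result in full. Equation (6) is [1, Theorem 2].

**Theorem 2** ([1]). *The reciprocal, nonreciprocal, convex combination, grafting, and semi-reciprocal methods, as well as the methods $u^{t,t'}$, output ultrametrics and are admissible. On every network with $n$ nodes,*
$$u^{\rm R}=\big(\max(A,A^T)\big)^{n-1},\qquad u^{\rm NR}=\max\big(A^{n-1},(A^T)^{n-1}\big),\tag{6}$$
$$u^{t,t'}=\Big(\max\big(A^{t},(A^T)^{t'}\big)\Big)^{n-1},\tag{7}$$
$$u^{12}(\theta)=\big(\theta u^1+(1-\theta)u^2\big)^{n-1}.\tag{8}$$
*The ultrametric $u^{{\rm SR}(t)}$ is given by (7) with both inner exponents equal to $t-1$. The grafting ultrametrics are given by substituting (6) into (3).*

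**Proof.** Section III proves the first sentence. For the formulas, fix any dissimilarity $B$ on $X$, a node $y$, and a real $\delta\ge0$. Put
$$S_k:=\{x: B^k(x,y)\le\delta\}.$$
Then $S_0=\{y\}$, and (5) says that
$$x\in S_{k+1}\iff B(x,z)\le\delta\ \text{ for some } z\in S_k.\tag{9}$$
Since $B(x,x)=0$, we have $S_k\subseteq S_{k+1}$. So for $k\ge1$, the set $S_k$ consists of the nodes that reach $y$ at cost at most $\delta$ in at most $k$ links. By (9), once a step adds no node, no later step does. There are only $n-1$ nodes to add, so $S_{n-1}$ is the set of all nodes that reach $y$ at cost at most $\delta$. As $y$ and $\delta$ were arbitrary,
$$B^k=B^{[k]}\quad(k\ge1),\qquad B^{n-1}=B^*.\tag{10}$$
Substituting (10) into (1), (4), and (2), and using (F2) for the transposes, gives (6), (7), and (8). ∎

**Remark 1.** The proof of the formulas uses neither Theorem 1 nor any result of Section III. In particular, the paragraph above and reversal of chains form a complete proof of [1, Theorem 2]. Not even associativity of $\otimes$ is needed.

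## V. Conclusion

We proved the admissibility statements and matrix formulas of [1], together with the extremal bounds quoted there, starting from the definitions. The axiom of transformation passes through transposes, means, and minimum chain costs, and every method of [1] is a composition of these operations. Identity (3) brings grafting into this scheme and shows that it works for any nondecreasing $g$ with $0\le g(s)\le s$. The exponent $n-1$ in the algorithms is the number of nodes that can be added to a set that starts with one.
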